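# Matroid Intersection: A Short Pseudo-Deterministic Parallel Reduction via Weight Splitting and Spanning Forests

Claude

*Autonomous unpublished manuscript*

## Abstract

Ghosh and Gurjar showed that a common base of two matroids can be found in pseudo-deterministic NC, given an oracle that decides whether some common base reaches a target weight under polynomially bounded weights. We give a short proof of their theorem, including its restriction that the oracle is called only on the pairs $\langle M_1,M_2\rangle$, $\langle M_1,M_1\rangle$ and $\langle M_2,M_2\rangle$.

The algorithm maintains one weight vector for each matroid, and views the two vectors as the endpoints of the edges of a bipartite graph. A longest-path computation splits the vertices of this graph. A Vandermonde argument shows that logarithmically many such steps halve the number of edges outside a spanning forest. When the graph is a forest, a single common base remains. The proof needs no description of the faces of a polytope, no bound on the number of short cycles, and no search through a family of candidate weights.

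**Keywords and phrases** Matroid Intersection, Parallel Complexity, Pseudo-deterministic NC, Weight Splitting

## 1 Introduction

A decision oracle usually lets us build a solution one element at a time. A parallel algorithm cannot afford this. It must fix many elements at once, and its processors must agree on which solution they are building. We consider this difficulty for matroid intersection, where two matroids share a ground set of $m$ elements and the goal is to find a set that is a base of both.

### Reductions from search to weighted-decision

The *weighted-decision* problem asks whether some common base has weight at least $W$, for given polynomially bounded weights. If the heaviest common base is unique, an oracle for this problem identifies all its elements in parallel. By the Isolation Lemma of Mulmuley, Vazirani and Vazirani [12], random weights make it unique. This gives the randomized parallel (RNC) reduction of Narayanan, Saran and Vazirani [13].

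### Pseudo-determinism

The base found in this way depends on the random bits. A *pseudo-deterministic* algorithm, in the sense of Gat and Goldwasser [7], must instead return one and the same solution with high probability. Goldwasser and Grossman [10] gave a pseudo-deterministic NC algorithm for bipartite matching, and Anari and Vazirani [2] gave one for general matching. Ghosh and Gurjar [8] then treated matroid intersection. Their main theorem is the subject of this paper.

Two later results are relevant. Ghosh, Gurjar and Raj [9] obtained a deterministic NC reduction from weighted search to weighted decision for matroid intersection. Chatterjee, Ghosh, Gurjar, Raj and Thierauf [3] placed *linear* matroid intersection, including its search version, in NC.

### Our contributions

We work with a pair of weight vectors $p,q$, with entries in $\{1,\dots,m\}$, such that some common base is $p$-maximum in the first matroid and $q$-maximum in the second. We call such a pair a *labeling*. It defines a bipartite graph in which the element $e$ is an edge from the left vertex $p(e)$ to the right vertex $q(e)$. The algorithm interacts with the matroids mainly through the following operation.

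▶ **Theorem 1** (Informal version of Theorem 10). *Given a labeling, polynomially bounded weights $u$, and the weighted-decision oracle, one can compute a new labeling in pseudo-deterministic NC. Its graph arises from the old one by splitting vertices, and the alternating sum of $u$ around each of its cycles is zero.*

The rest of the argument is about graphs. We choose a spanning forest, put the weights $e^j$ modulo a prime on the edges $e$ outside it, and apply Theorem 1 for $O(\log m)$ values of $j$. This halves the number of edges outside a spanning forest. After $\lceil\log_2 m\rceil$ repetitions the graph is a forest, and the labeling determines a common base.

For matroids given by matrices over a common field, weighted decision is in RNC [13]. We therefore recover the following result of [8], which has since been strengthened in [3].

▶ **Theorem 2.** *A common base of two linear matroids, given by such matrices, can be found in pseudo-deterministic NC whenever one exists.*

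### General matroid intersection

For arbitrary matroids the input size is $m$, and the matroids are accessed only through the oracle. Our main goal is a new proof of the following statement, which is Theorem 3 of [8].

▶ **Theorem 3.** *Let $M_1,M_2$ be matroids on $\{1,\dots,m\}$, and let $c>0$ be a constant. Given the weighted-decision oracle, there is an RNC algorithm that reports if no common base exists. Otherwise, with probability at least $1-m^{-c}$, it outputs a common base that depends only on $M_1$ and $M_2$. It makes $O(\log^2 m)$ rounds of oracle calls, all on the pairs $\langle M_1,M_2\rangle$, $\langle M_1,M_1\rangle$ and $\langle M_2,M_2\rangle$.*

### Discussion

Our contribution is the proof, and we do not claim a stronger theorem. We use no lemma from [8], [9] or [11]. In particular, the face description computed in Theorem 5 of [8] is not needed, and we do not reprove it.

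Randomness enters only in finding some optimal base, from which we compute a vector that does not depend on that base. Section 3.3 shows that the same vector can be computed deterministically if the oracle also accepts minors of the matroids. Our argument does not give a deterministic reduction with only the three pairs of Theorem 3.

## 2 Previous works

Throughout, $E=[m]$ with $m\ge2$, and $d=\lceil\log_2 m\rceil$. A vector is *small* if its entries are nonnegative integers bounded by a polynomial in $m$. We write $w(X)=\sum_{e\in X}w(e)$. The oracle solves the following problem.

- **weighted-decision-MI:** the input is a pair of matroids on one ground set, a small vector $w$ and an integer $W$. Decide whether some common base $B$ has $w(B)\ge W$.

### Isolation by doubling the girth

Fenner, Gurjar and Thierauf [5] isolate a bipartite perfect matching by eliminating cycles in stages. Gurjar and Thierauf [11] carry this over to a graph attached to each face of the common base polytope. If that graph has no cycle of length at most $g$, a counting theorem gives a polynomial bound on the number of cycles of length at most $2g$. A hashing lemma then supplies a polynomial family of weights, one of which eliminates them all.

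The reduction of [8] tries every member of this family and tests the girth of each resulting graph. To obtain the graph, and to keep the weights small, it computes the prime sets of two lattices of tight sets. This takes a second iterative algorithm, which collects optimal bases until they determine the whole face.

In our proof, one optimal base and one longest-path computation replace that second algorithm and the theory of faces behind it. A single graph lemma (Lemma 11) replaces the cycle count, the hashing, the trials and the girth tests.

### Ideas that we borrow

Weight splitting and its expression through exchange inequalities are classical [6]. The bipartite graph on two partitions of $E$ comes from [11]. The plan of adding a lower-order weight and then compressing the result is that of [8].

The closest later work is [9]. We were unable to consult its text. As we recall it, it also works with weight splittings and retains the girth-doubling scheme. We therefore claim no priority for using weight splittings in this problem, or for Section 3.3. Our claim of simplification relative to [9] concerns the removal of girth doubling and rests on that recollection.

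Eliminating all cycles of logarithmic length and then using the sparsity of graphs of large girth is an idea from the work on bipartite matching [5, 10]. We recall that [10] also uses powers modulo a prime for this purpose. Such vectors are the parity checks of Reed–Solomon codes, and are a standard tool in derandomization (see [1]). In the matching setting, progress comes from deleting edges and contracting vertices of low degree. Our graph never loses an edge. We adapt the idea by placing the weights outside a spanning forest and measuring progress by the number of such edges.

### Three standard facts

▶ **Fact 4** (Optimal bases; see [14, Chapters 39–40]). *For a base $B$ of a matroid and $p\in\mathbb R^E$, the following are equivalent.*

*(a) $B$ is a $p$-maximum base.*

*(b) $p(e)\ge p(f)$ whenever $e\in B$, $f\notin B$ and $B-e+f$ is a base.*

*(c) For every $t$, the number of elements of $B$ in $\{e:p(e)\ge t\}$ equals the rank of that set.*

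▶ **Fact 5** (Weight splitting; Frank [6]). *If $B$ is a $w$-maximum common base of $M_1$ and $M_2$, then there is $a\in\mathbb R^E$ such that $B$ is $a$-maximum in $M_1$ and $(w-a)$-maximum in $M_2$.*

Fact 5 is the dual form of Edmonds' matroid intersection polytope theorem [4], on which [8] also relies. We use it only as an existence statement.

▶ **Fact 6** (Isolation Lemma [12]). *Let $\mathcal F$ be a nonempty family of subsets of $E$, and let $\rho\in[K]^E$ be uniformly random. With probability at least $1-m/K$, exactly one member of $\mathcal F$ has maximum $\rho$-weight.*

We also use that sorting, graph connectivity and max-plus matrix multiplication are in NC.

## 3 Proof techniques

One query with zero weights and target zero tells us whether a common base exists. From now on, assume that it does.

Let $h(w)$ be the maximum $w$-weight of a common base. For small $w$, we find $h(w)$ by querying all targets in parallel. In particular, we know the common rank $r=h(\mathbf 1)$. A set $X$ of size $r$ is a base of $M_i$ exactly when the oracle accepts $\langle M_i,M_i\rangle$ with weights $\mathbf 1_X$ and target $r$. Finally, if the $w$-maximum common base is unique, then it equals

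$$\{e\in E:\ h(w+\mathbf 1_e)>h(w)\}. \tag{1}$$

### 3.1 Proof of Theorem 1

For $p,q\in\mathbb R^E$, say that a common base *fits* $(p,q)$ if it is $p$-maximum among the bases of $M_1$ and $q$-maximum among the bases of $M_2$. Call $(p,q)$ *feasible* if some common base fits it. Thus a labeling is a feasible pair with $p,q\in[m]^E$.

▶ **Lemma 7.** *If $(p,q)$ is feasible, then the common bases that fit it are exactly the $(p+q)$-maximum common bases.*

**Proof.** For every common base $B$, the sum $p(B)+q(B)$ is at most the maximum $p$-weight of a base of $M_1$ plus the maximum $q$-weight of a base of $M_2$. Equality holds exactly when $B$ fits. By feasibility, it holds for some $B$. ◀

Call $a$ a *splitting* of $w$ if $(a,w-a)$ is feasible. This definition does not refer to any particular base, which is why the algorithm will be pseudo-deterministic.

▶ **Lemma 8.** *Let $w$ be small. Among the nonnegative splittings of $w$ there is a coordinatewise least one, denoted $a_w$. It is small. Given any $w$-maximum common base $B$, it can be computed in NC with one round of queries on $\langle M_1,M_1\rangle$ and $\langle M_2,M_2\rangle$.*

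**Proof.** By Lemma 7, $a$ is a splitting exactly when $B$ fits $(a,w-a)$. By Fact 4(b), this means that for all $e\in B$ and $f\notin B$,

$$
\begin{aligned}
a(e)&\ge a(f) &&\text{if } B-e+f \text{ is a base of } M_1,\\
a(f)&\ge a(e)+w(f)-w(e) &&\text{if } B-e+f \text{ is a base of } M_2.
\end{aligned}\tag{2}
$$

One round of base tests produces this system. Form a digraph on $E$ with an arc $x\to y$ of length $\lambda$ for each inequality $a(y)\ge a(x)+\lambda$. The system has a solution by Fact 5, so no directed cycle has positive length.

Let $a_w(y)$ be the maximum length of a walk ending at $y$, allowing the empty walk. Then $a_w\ge0$. It satisfies (2), because a walk ending at $x$ can be extended along any arc $x\to y$. Summing inequalities along a walk shows that every nonnegative solution is at least $a_w$ in each coordinate.

Walks with fewer than $m$ arcs suffice. Hence $a_w$ is small, and $d$ squarings of a max-plus matrix compute it. ◀

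The base $B$ is supplied by the usual isolation argument [12, 13].

▶ **Lemma 9.** *For small $w$ and constant $c$, a $w$-maximum common base can be found in RNC with failure probability at most $m^{-c}$, using one round of queries on $\langle M_1,M_2\rangle$.*

**Proof.** Let $K$ be the least power of two that is at least $m^{c+1}$. Choose $\rho\in[K]^E$ uniformly, and put $\tilde w=(mK+1)w+\rho$. The $\tilde w$-maximum common bases are the $\rho$-maximum members of the family of $w$-maximum common bases. By Fact 6, there is only one with probability at least $1-m^{-c}$. Apply (1) to $\tilde w$. ◀

For a labeling $(p,q)$, let $G(p,q)$ be the bipartite multigraph with a left vertex for each value of $p$ and a right vertex for each value of $q$. Its edge set is $E$, and the edge $e$ joins $p(e)$ to $q(e)$. We need two notions for bipartite multigraphs on this edge set.

- $G'$ *refines* $G$ if any two edges with the same left end in $G'$ have the same left end in $G$, and likewise for right ends.
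- A vector $u$ is a *vertex sum* on $G$ if numbers can be assigned to the vertices so that each $u(e)$ is the sum of the numbers at the two ends of $e$.

The alternating sum of a vertex sum around any cycle is zero. Refinement is transitive, and it preserves vertex sums, since each new vertex can inherit the number of the vertex it came from. It also preserves forests: a cycle of $G'$ is a closed trail in $G$, so its edges contain a cycle of $G$.

**Algorithm 1** Refine$(p,q,u)$.

**Input:** A labeling $(p,q)$ and a small vector $u$.

1. Set $N=1+u(E)$ and $w=N(p+q)+u$.
2. Find a $w$-maximum common base $B$ by Lemma 9.
3. Compute $a=a_w$ by Lemma 8, and set $b=w-a$.
4. Sort the distinct pairs $(p(e),a(e))$ in increasing lexicographic order. Let $p'(e)$ be the position of the pair belonging to $e$.
5. Define $q'$ in the same way from the pairs $(q(e),b(e))$.
6. Return $(p',q')$.

▶ **Theorem 10.** *Algorithm 1 runs in RNC with $O(1)$ rounds of queries on the three pairs of Theorem 3. Whenever step 2 succeeds, its output satisfies the following.*

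*(i) $(p',q')$ is a labeling that depends only on $M_1,M_2,p,q,u$.*

*(ii) $G(p',q')$ refines $G(p,q)$.*

*(iii) $u$ is a vertex sum on $G(p',q')$.*

**Proof.** The vector $w$ is small, so the resource bounds follow from Lemmas 8 and 9. Steps 3–5 give the same result for every $w$-maximum $B$, and $p',q'$ take values in $[m]$.

Since $N>u(E)$, the base $B$ is also $(p+q)$-maximum. By Lemma 7, it fits both $(p,q)$ and $(a,b)$. Let $e\in B$ and $f\notin B$, and suppose that $B-e+f$ is a base of $M_1$. Fact 4(b) gives $p(e)\ge p(f)$ and $a(e)\ge a(f)$, and hence $p'(e)\ge p'(f)$. So $B$ is $p'$-maximum in $M_1$. In the same way it is $q'$-maximum in $M_2$. This proves (i).

The value $p'(e)$ determines $p(e)$ and $a(e)$, and the value $q'(e)$ determines $q(e)$ and $b(e)$. This proves (ii). It also proves (iii), because

$$u(e)=\bigl(a(e)-Np(e)\bigr)+\bigl(b(e)-Nq(e)\bigr). \qquad ◀$$

### 3.2 Proof of Theorems 3 and 2

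We now choose the vectors $u$. Let $\ell$ be the least prime greater than $m$, so that $\ell\le 2m$. For $S\subseteq E=[m]$ and $0\le j<2d$, define the small vector

$$u_{S,j}(e)=\begin{cases} e^j \bmod \ell & \text{if } e\in S,\\ 0&\text{otherwise.}\end{cases}$$

A *spanning forest* is a maximal acyclic set of edges. All spanning forests of a graph have the same size. Loops and pairs of parallel edges count as cycles.

▶ **Lemma 11.** *Let $G'$ be a bipartite multigraph with edge set $E$, and let $S\subseteq E$ be such that $T=E\setminus S$ is a forest in $G'$. If $u_{S,0},\dots,u_{S,2d-1}$ are vertex sums on $G'$, then a spanning forest of $G'$ omits at most $|S|/2$ edges.*

**Proof.** Contract $T$ in $G'$ to obtain a multigraph $H$ with edge set $S$.

First, $H$ has no cycle of length at most $2d$. Suppose that $e_1,\dots,e_s$ form one. Joining these edges by paths of $T$ gives a cycle of $G'$ whose edges in $S$ are exactly $e_1,\dots,e_s$. Taking alternating sums around it, we get signs $\varepsilon_i\in\{1,-1\}$, independent of $j$, with

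$$\sum_{i=1}^s\varepsilon_i\,e_i^{\,j}\equiv0\pmod \ell\qquad\text{for } j=0,\dots,s-1.$$

The $e_i$ are distinct modulo $\ell$, so the Vandermonde matrix $(e_i^{\,j})$ is invertible modulo $\ell$. This forces every $\varepsilon_i\equiv0$, a contradiction.

Next, every subgraph of $H$ with at least one edge has a vertex of degree 1 or 2. Otherwise, after discarding isolated vertices, it has minimum degree at least 3 and fewer than $m$ vertices. As it has no short cycles, at least $3\cdot2^{d-1}>m$ paths of length $d$ start at any one vertex. Two of them end at the same vertex, and their union contains a cycle of length at most $2d$, again a contradiction.

Now, while $H$ has an edge, choose a vertex of degree 1 or 2, mark one of its edges, and delete the vertex with its edges. At least $|S|/2$ edges get marked. They contain no cycle, since the first vertex of such a cycle to be deleted would have had two edges marked at that step. Together with $T$, they form a forest of $G'$ that omits at most $|S|/2$ edges. ◀

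▶ **Lemma 12.** *If the graph of a labeling $(p,q)$ is a forest, then the $(p+q)$-maximum common base is unique.*

**Proof.** Let $B$ and $B'$ be $(p+q)$-maximum common bases. Both fit $(p,q)$ by Lemma 7. By Fact 4(c), they have equally many elements with $p(e)\ge t$ for every $t$, and hence equally many with $p(e)=t$. The same holds for $q$. So $B$ and $B'$ have equal degrees at every vertex of $G(p,q)$. If $B\triangle B'$ were nonempty, it would be a forest with a leaf, and their degrees at that leaf would differ. ◀

**Algorithm 2** Finding a fixed common base.

**Input:** Matroids $M_1,M_2$ on $E$, accessed through weighted-decision-MI.

1. If there is no common base, report this and stop. Otherwise set $p=q=\mathbf 1$.
2. Repeat $d$ times:
   - (a) Let $S$ be the set of edges $e$ of $G(p,q)$ whose ends are connected by a path of edges smaller than $e$.
   - (b) For $j=0,\dots,2d-1$ in turn, replace $(p,q)$ by Refine$(p,q,u_{S,j})$.
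3. Output the set (1) for $w=p+q$.

**Proof of Theorem 3.** Suppose first that every use of Lemma 9 succeeds. The initial pair is a labeling because a common base exists. By Theorem 10(i), so is every later pair.

In step 2(a), $E\setminus S$ is the greedy spanning forest of the current graph. By Theorem 10(ii) and (iii), at the end of step 2(b) this set is still a forest, and all $2d$ vectors $u_{S,j}$ are vertex sums. Lemma 11 shows that each pass through step 2 at least halves the number of edges outside a spanning forest.

That number starts at $m-1<2^d$, so after $d$ passes it is zero. By Lemma 12, step 3 outputs a common base. By Theorem 10(i), the entire sequence of labelings, and hence the output, depends only on $M_1$ and $M_2$.

There are $2d^2\le m^3$ calls to Refine. Give each call failure probability at most $m^{-c-3}$. The probability that there is a first failing call is then at most $m^{-c}$.

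The entries of $p$ and $q$ always lie in $[m]$, so all queried weights are bounded by one fixed polynomial. Step 2(a) consists of $m$ parallel connectivity tests. Thus the algorithm runs in RNC and makes $O(\log^2m)$ rounds of queries, all on the three permitted pairs. ◀

**Proof of Theorem 2.** Answer each query with the RNC algorithm for weighted decision on linear matroids [13], repeated in parallel until its error probability is exponentially small. There are polynomially many queries. Hence, with high probability, the run agrees with a run of Algorithm 2 that has an exact oracle and the same isolating weights. ◀

### 3.3 Two extensions

Neither of the following observations is needed above. Together they show that the same proof also gives a deterministic reduction for weighted search, as in [9], when the oracle accepts minors.

**Maximum-weight bases.** Given a small vector $w_0$, start Algorithm 2 from $(a_{w_0},\,w_0-a_{w_0})$, with the entries of each vector replaced by their positions among its sorted distinct values. By Fact 4(b) and Lemma 7, the bases that fit this labeling are exactly the $w_0$-maximum common bases.

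In Algorithm 1, $p'(e)\ge p'(f)$ implies $p(e)\ge p(f)$, and likewise for $q$. So by Fact 4(b), every base that fits $(p',q')$ also fits $(p,q)$. The output is therefore $w_0$-maximum.

**Removing the randomness with queries on minors.** Randomness is used only to compute $a_w$. For distinct $e,f\in E$, let $\mu(e,f)$ be the maximum of $w(I)$ over all $I\subseteq E\setminus\{e,f\}$ such that $I+e$ is a base of $M_1$ and $I+f$ is a base of $M_2$. Put $\mu(e,f)=-\infty$ if there is no such $I$.

If $e$ is a loop of $M_1$ or $f$ is a loop of $M_2$, which the oracle can test, then no such $I$ exists. Otherwise these sets are the common bases of size $r-1$ of $(M_1/e)\setminus f$ and $(M_2/f)\setminus e$. So queries on these minors determine $\mu$.

We claim that $a$ is a splitting of $w$ exactly when

$$a(f)\ge a(e)+\mu(e,f)+w(f)-h(w)\qquad\text{for all } e\ne f. \tag{3}$$

If $a$ is a splitting, then $a(I+e)+(w-a)(I+f)\le h(w)$ for every such $I$, and this rearranges to (3).

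Conversely, assume (3), let $B$ be a $w$-maximum common base, and let $e\in B$, $f\notin B$. Take $I=B-e$, which has weight $h(w)-w(e)$.

- If $B-e+f$ is a base of $M_1$, then $\mu(f,e)\ge h(w)-w(e)$, and (3) for $(f,e)$ gives the first line of (2).
- If $B-e+f$ is a base of $M_2$, then $\mu(e,f)\ge h(w)-w(e)$, and (3) for $(e,f)$ gives the second line of (2).

This proves the claim. The longest-path computation of Lemma 8, applied to (3), now finds $a_w$ without knowing any base. With this change, Algorithm 2 is deterministic and has the same output.
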